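# A short proof of strong convergence for a parallel Halpern method with demi-contractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian (2017) proposed a parallel Halpern method for finding a common fixed point of demi-contractive operators that is also a common zero of inverse strongly monotone operators in a Hilbert space. We give a short, self-contained proof of its strong convergence, under the original demiclosedness assumption, from one inequality and one use of weak compactness. The published statement needs a correction. Its proof uses a uniform gap between the relaxation parameters and the demi-contractivity constants, which its hypotheses omit, and an example on the real line shows that the printed statement is false. Our proof needs less than a uniform gap: the anchor weights divided by these gaps must tend to zero.

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $\mathcal H$ and an operator $F:\mathcal H\to\mathcal H$, write
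$$VI(F,C)=\{z\in C:\ \langle Fz,x-z\rangle\ge0\ \text{ for all } x\in C\}.$$
Yamada [12] treated this variational inequality when $C$ is the fixed point set of a nonexpansive operator $T$ and $F$ is strongly monotone and Lipschitz continuous. For inverse strongly monotone $F$, Tian and Jiang [10] obtained weak convergence to a point of $\operatorname{Fix}(T)\cap F^{-1}(0)$, provided this set is nonempty.

Eslamian [4] considered $\kappa_i$-inverse strongly monotone operators $F_i$ and $\lambda_i$-demi-contractive operators $T_i$ with $I-T_i$ demiclosed at $0$, for $1\le i\le m$. He assumed that
$$\mathcal F=\bigcap_{i=1}^m\bigl(\operatorname{Fix}(T_i)\cap F_i^{-1}(0)\bigr)$$
is nonempty. Starting from $x_0,\nu\in\mathcal H$, his algorithm is
$$
\begin{cases}
w_n^{(i)}=\alpha_n^{(i)}x_n+(1-\alpha_n^{(i)})T_ix_n,\\[2pt]
y_n^{(i)}=w_n^{(i)}-\tau_n^{(i)}F_iw_n^{(i)},\\[2pt]
x_{n+1}=t_n\nu+\sum_{i=1}^m\gamma_n^{(i)}y_n^{(i)}.
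\end{cases}\tag{1}
$$
Here $t_n$ and $\tau_n^{(i)}$ stand for his $\gamma_n^{(0)}$ and $\mu^{(i)}\beta_n^{(i)}$. His main result [4, Theorem 3.1] asserts that $x_n$ converges strongly to $P_{\mathcal F}\nu$.

One hypothesis of that theorem has to be repaired. The statement asks only for $\alpha_n^{(i)}>\lambda_i$, whereas the passage from (11) to (14) in [4] uses
$$\liminf_{n\to\infty}\,(\alpha_n^{(i)}-\lambda_i)>0.\tag{2}$$
Example 3.2 shows that the printed statement is false. We prove the theorem under the condition $t_n/(\alpha_n^{(i)}-\lambda_i)\to0$. Since $t_n\to0$, this is weaker than (2), so every case established in [4, Theorem 3.1] is covered.

The usual analysis of such variants of Halpern's iteration [5] first proves that the iterates are bounded. With $p=P_{\mathcal F}\nu$, it then derives two estimates for $\|x_{n+1}-p\|^2$, one containing the residuals and the other containing $\langle\nu-p,x_{n+1}-p\rangle$. A lemma on non-monotone real sequences joins the two. This is the lemma of He and Yang [6] in [4], and that of Maingé [7] in, for example, Sipoş [8]. The recent finite-dimensional treatment [2] uses a related lemma. Aoyama [1] obtains short proofs for a similar scheme by citing a general convergence theorem.

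Our proof keeps the term $-t_n\|x_{n+1}-\nu\|^2$, which is lost when convexity of the squared norm is applied to (1). If the desired contraction estimate failed infinitely often, this term would confine the offending iterates to a ball about $\nu$ that misses $\mathcal F$. The same inequality would force their weak cluster points into $\mathcal F$. We therefore need no boundedness step, no lemma of Maingé or He–Yang type, and no variational characterization of the projection.

Several ingredients are borrowed. The facts in Section 2 are standard, and the half-space description in Lemma 2.1 follows Bauschke and Combettes [3]. Comparing a weak limit with the nearest solution is the classical argument for penalty methods and Tikhonov regularization. The last step of our proof is the elementary case of a lemma of Xu [11].

The closest earlier device we know keeps the residual, divided by $t_n$, in the remainder of a single recursion. We recall it from work on split problems, such as [13], and have not traced its origin. In that approach one still proves boundedness, checks that the upper limit of the remainder is finite, and estimates the inner product above. Keeping the distance to $\nu$ removes these steps.

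## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The main proof uses two textbook facts about Hilbert spaces. A nonempty closed convex set $C$ contains a unique point $P_C\nu$ nearest to $\nu$. Every sequence in a closed ball has a subsequence converging weakly to a point of that ball.

For operators $G,T:\mathcal H\to\mathcal H$, we say that:

- $G$ is *$\kappa$-inverse strongly monotone*, with $\kappa>0$, if $\langle Gx-Gy,x-y\rangle\ge\kappa\|Gx-Gy\|^2$ for all $x,y$;
- $G$ is *demiclosed at $0$* if $u_k\rightharpoonup z$ and $Gu_k\to0$ imply $Gz=0$;
- $T$ is *$\lambda$-demi-contractive*, with $\lambda<1$, if $\|Tx-p\|^2\le\|x-p\|^2+\lambda\|x-Tx\|^2$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}(T)$.

It is customary to require $\lambda\ge0$, but we do not need this.

**Lemma 2.1.** *Suppose that $G$ is $\kappa$-inverse strongly monotone, or that $G=I-T$ with $T$ $\lambda$-demi-contractive and $\kappa=(1-\lambda)/2$. Then $G^{-1}(0)$ is closed and convex, and for $x\in\mathcal H$, $p\in G^{-1}(0)$ and $\tau\ge0$,*
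$$\|x-\tau Gx-p\|^2\le\|x-p\|^2-\tau(2\kappa-\tau)\|Gx\|^2.\tag{3}$$

**Proof.** Every zero $p$ of $G$ satisfies
$$\langle Gx,x-p\rangle\ge\kappa\|Gx\|^2\qquad\text{for all }x\in\mathcal H.\tag{4}$$
In the first case this is immediate. In the second, expand $\|Tx-p\|^2=\|(x-p)-Gx\|^2$. Conversely, (4) with $x=p$ gives $Gp=0$. For each $x$, the inequality in (4) defines a closed convex set of points $p$, so the intersection $G^{-1}(0)$ is closed and convex. Expanding the left side of (3) and using (4) proves (3). $\square$

**Lemma 2.2.** *A $\kappa$-inverse strongly monotone operator $G$ is demiclosed at $0$.*

**Proof.** If $u_k\rightharpoonup z$ and $Gu_k\to0$, then $\kappa\|Gu_k-Gz\|^2\le\langle Gu_k-Gz,u_k-z\rangle\to0$. Hence $Gz=0$. $\square$

Finally, if $\bar u=\sum_j\theta_ju_j$ is a finite convex combination and $p\in\mathcal H$, then
$$\|\bar u-p\|^2=\sum_j\theta_j\bigl(\|u_j-p\|^2-\|u_j-\bar u\|^2\bigr).\tag{5}$$
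Indeed, the $j$-th bracket equals $\|\bar u-p\|^2+2\langle u_j-\bar u,\bar u-p\rangle$, and $\sum_j\theta_j(u_j-\bar u)=0$.

## 3. Convergence analysis of the algorithm

**Theorem 3.1.** *For $1\le i\le m$, let $F_i:\mathcal H\to\mathcal H$ be $\kappa_i$-inverse strongly monotone, and let $T_i:\mathcal H\to\mathcal H$ be $\lambda_i$-demi-contractive with $I-T_i$ demiclosed at $0$. Suppose that $\mathcal F\ne\emptyset$ and that, for $1\le i\le m$,*

1. *$t_n\ge0$, $\gamma_n^{(i)}\ge a_i>0$ and $t_n+\sum_{j=1}^m\gamma_n^{(j)}=1$;*
2. *$t_n\to0$ and $\sum_n t_n=\infty$;*
3. *$0<c_i\le\tau_n^{(i)}\le d_i<2\kappa_i$;*
4. *$\lambda_i<\alpha_n^{(i)}\le e_i<1$;*
5. *$t_n/(\alpha_n^{(i)}-\lambda_i)\to0$, which is automatic under the uniform gap (2).*

*Then, for all $x_0,\nu\in\mathcal H$, the sequence (1) converges strongly to $P_{\mathcal F}\nu$, and this point belongs to $\bigcap_{i=1}^mVI(F_i,\operatorname{Fix}(T_i))$.*

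Conditions 1–4 are conditions (i)–(iv) of [4], without the unnecessary bounds $\gamma_n^{(i)}\le b_i<1$.

**Proof.** By Lemma 2.1, $\mathcal F$ is closed and convex. Put
$$p=P_{\mathcal F}\nu,\qquad D=\|\nu-p\|^2,\qquad s_n=\|x_n-p\|^2.$$
Since $T_ip=p$ and $F_ip=0$, we have $p\in VI(F_i,\operatorname{Fix}(T_i))$ for every $i$.

Apply (3) to $I-T_i$ with step $1-\alpha_n^{(i)}$, and then to $F_i$ with step $\tau_n^{(i)}$. This gives $\|y_n^{(i)}-p\|^2\le s_n-r_n^{(i)}$, where
$$r_n^{(i)}=(1-\alpha_n^{(i)})(\alpha_n^{(i)}-\lambda_i)\|x_n-T_ix_n\|^2+\tau_n^{(i)}(2\kappa_i-\tau_n^{(i)})\|F_iw_n^{(i)}\|^2.$$
Identity (5), applied to the convex combination $x_{n+1}$, now yields
$$s_{n+1}\le(1-t_n)s_n+t_nD-E_n,\tag{6}$$
where
$$E_n=t_n\|x_{n+1}-\nu\|^2+\sum_{i=1}^m\gamma_n^{(i)}\bigl(r_n^{(i)}+\|x_{n+1}-y_n^{(i)}\|^2\bigr).$$

Fix $\varepsilon>0$. We claim that
$$E_n\ge t_n(D-\varepsilon)\qquad\text{for all large }n.\tag{7}$$
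Suppose that the inequality fails for infinitely many $n$. All terms of $E_n$ are nonnegative, so for these $n$ we have $t_n>0$ and
$$\|x_{n+1}-\nu\|^2<D-\varepsilon,\qquad r_n^{(i)}+\|x_{n+1}-y_n^{(i)}\|^2\le \frac{D}{a_i}\,t_n.$$
By the first inequality, along a subsequence of these indices $x_{n+1}\rightharpoonup z$, with $\|z-\nu\|^2\le D-\varepsilon$. Along the same subsequence, the second inequality and conditions 2–5 give
$$x_{n+1}-y_n^{(i)}\to0,\qquad F_iw_n^{(i)}\to0,\qquad \|x_n-T_ix_n\|^2\le\frac{D}{a_i(1-e_i)}\cdot\frac{t_n}{\alpha_n^{(i)}-\lambda_i}\to0.$$
The steps $\tau_n^{(i)}$ and $1-\alpha_n^{(i)}$ are bounded, so (1) shows in turn that $y_n^{(i)}$, $w_n^{(i)}$ and $x_n$ converge weakly to $z$ along this subsequence. Then $F_iz=0$ by Lemma 2.2, and $T_iz=z$ because $I-T_i$ is demiclosed at $0$. Thus $z$ is a point of $\mathcal F$ closer to $\nu$ than $p$ is. This contradiction proves (7).

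By (6) and (7), there is an $N$ such that $s_{n+1}-\varepsilon\le(1-t_n)(s_n-\varepsilon)$ for $n\ge N$. Hence
$$s_n-\varepsilon\le s_N\prod_{k=N}^{n-1}(1-t_k)\le s_N\exp\Bigl(-\sum_{k=N}^{n-1}t_k\Bigr)\longrightarrow0.$$
Since $\varepsilon$ was arbitrary, $s_n\to0$. $\square$

The next example shows that condition 5 cannot be deleted. It cannot even be replaced by $t_n/(\alpha_n^{(i)}-\lambda_i)\le\delta$, however small $\delta>0$ is. The example adapts a known phenomenon: condition 2 alone does not ensure convergence of the unrelaxed Halpern iteration (compare Suzuki [9]).

**Example 3.2.** Let $\mathcal H=\mathbb R$, $m=2$, $T_1=T_2=-I$ and $F_1=F_2=0$, with $\lambda_i=0$ and $\kappa_i=\tau_n^{(i)}=1$. Then $\mathcal F=\{0\}$. Fix $K>0$, put $x_0=1$, $\nu=3+6K$ and $h_k=1/(k+\nu)$, and choose
$$t_{2k}=h_k,\qquad t_{2k+1}=2h_k,\qquad \alpha_n^{(i)}=Kt_n,\qquad\gamma_n^{(i)}=\frac{1-t_n}{2}.$$
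We have $0<\alpha_n^{(i)}\le\frac13$ and $\frac16\le\gamma_n^{(i)}\le\frac12$. All the printed hypotheses of [4, Theorem 3.1] hold, and $t_n/(\alpha_n^{(i)}-\lambda_i)=1/K$.

The iteration reads $x_{n+1}=t_n\nu-q_nx_n$, where $q_n=(1-t_n)(1-2Kt_n)\in[0,1]$. Since $\prod_j(1-u_j)\ge1-\sum_ju_j$ for $u_j\in[0,1]$, we have $q_{2k}q_{2k+1}\ge1-\nu h_k$. If $x_{2k}\ge1$, it follows that
$$x_{2k+2}=(2-q_{2k+1})\nu h_k+q_{2k}q_{2k+1}x_{2k}\ge\nu h_k+(1-\nu h_k)=1.$$
So $x_{2k}\ge1$ for every $k$, and $x_n$ does not converge to $P_{\mathcal F}\nu=0$.

The two companion results of [4, Section 3] are special cases of Theorem 3.1. The first is [4, Theorem 3.2] with condition 5 added. An operator $T$ is *$\lambda$-strictly pseudo-contractive*, with $0\le\lambda<1$, if for all $x,y$
$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2.$$

**Corollary 3.3.** *Let each $F_i$ be $\kappa_i$-inverse strongly monotone and each $T_i$ be $\lambda_i$-strictly pseudo-contractive. Assume $\mathcal F\neq\emptyset$ and conditions 1–5. Then (1) converges strongly to $P_{\mathcal F}\nu$. For $\nu=0$, the limit is the element of $\mathcal F$ of least norm.*

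**Proof.** Each $T_i$ is $\lambda_i$-demi-contractive. Expanding the square shows that $I-T_i$ is $\frac{1-\lambda_i}{2}$-inverse strongly monotone, so it is demiclosed at $0$ by Lemma 2.2. Theorem 3.1 applies. $\square$

The second is [4, Theorem 3.3], which needs no correction. In our terminology, a *$\rho$-strongly quasi-nonexpansive* operator is a $(-\rho)$-demi-contractive one.

**Corollary 3.4.** *Let each $F_i$ be $\kappa_i$-inverse strongly monotone and each $T_i$ be $\rho_i$-strongly quasi-nonexpansive, with $\rho_i>0$ and $I-T_i$ demiclosed at $0$. Assume $\mathcal F\ne\emptyset$ and conditions 1–3. Then (1), with $w_n^{(i)}=T_ix_n$, converges strongly to $P_{\mathcal F}\nu$.*

**Proof.** Take $\lambda_i=-\rho_i$ and $\alpha_n^{(i)}=0$ in Theorem 3.1. $\square$

## 4. Applications

We record two standard reductions to Theorem 3.1. They use the familiar facts that $P_C$ is nonexpansive, that $I-P_C$ is $1$-inverse strongly monotone, and that $VI(B,C)=\operatorname{Fix}(P_C(I-\theta B))$ for $\theta>0$.

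### 4.1. Split feasibility with several sets

Let $\mathcal K$ be a real Hilbert space, let $A_i:\mathcal H\to\mathcal K$ be nonzero bounded linear operators, and let $Q_i\subset\mathcal K$ be nonempty, closed and convex.

**Corollary 4.1.** *Let the $T_i$ be as in Theorem 3.1, and suppose that $S=\{x: T_ix=x\text{ and }A_ix\in Q_i\text{ for all }i\}$ is nonempty. Put $F_i=A_i^*(I-P_{Q_i})A_i$ and $\kappa_i=\|A_i\|^{-2}$. Under conditions 1–5, the sequence (1) converges strongly to $P_S\nu$.*

**Proof.** With $R_i=(I-P_{Q_i})A_i$, we have
$$\langle F_ix-F_iy,x-y\rangle\ge\|R_ix-R_iy\|^2\ge\kappa_i\|F_ix-F_iy\|^2.$$
So $F_i$ is $\kappa_i$-inverse strongly monotone. Taking $y\in S$ in the first inequality shows that $F_ix=0$ implies $A_ix\in Q_i$, and the converse is clear. Hence $\mathcal F=S$. $\square$

### 4.2. Systems of variational inequalities

**Corollary 4.2.** *Let $C_i\subset\mathcal H$ be nonempty, closed and convex, let $B_i$ be $\sigma_i$-inverse strongly monotone, and let $0<\theta_i\le2\sigma_i$. Suppose that $V=\bigcap_{i=1}^mVI(B_i,C_i)\ne\emptyset$. Under conditions 1 and 2, the sequence*
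$$x_{n+1}=t_n\nu+\frac12\sum_{i=1}^m\gamma_n^{(i)}\bigl(x_n+P_{C_i}(x_n-\theta_iB_ix_n)\bigr)$$
*converges strongly to $P_V\nu$.*

**Proof.** Expanding the square shows that $I-\theta_iB_i$ is nonexpansive, and hence so is $T_i=P_{C_i}(I-\theta_iB_i)$. Apply Corollary 3.3 with $\lambda_i=0$, $\alpha_n^{(i)}=\frac12$, $F_i=0$ and $\kappa_i=\tau_n^{(i)}=1$. $\square$

## References

[1] K. Aoyama, Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space, arXiv:1709.08901.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[3] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

[4] M. Eslamian, Common solutions to a system of variational inequalities over the set of common fixed points of demi-contractive operators, C. R. Acad. Sci. Paris, Ser. I 355 (2017) 1168–1177.

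[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[6] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013) 942315.

[7] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[8] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.

[9] T. Suzuki, Reich's problem concerning Halpern's convergence, Arch. Math. 92 (2009) 602–613.

[10] M. Tian, B.N. Jiang, Weak convergence theorem for zero points of inverse strongly monotone mapping and fixed points of nonexpansive mapping in Hilbert space, Optimization 66 (2017) 1689–1698.

[11] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

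[12] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp. 473–504.

[13] Y. Yao, Y.-C. Liou, M. Postolache, Self-adaptive algorithms for the split problem of the demicontractive operators, Optimization 67 (2018) 1309–1319.
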